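# Rematching methods for time-varying confounding and truncation by death

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants in a longitudinal study die, drop out or stop treatment for reasons that depend on their evolving covariates. The g-formula corrects for such exits, but there is little theory for estimating it by matching. We propose *rematching*: leavers are removed one at a time, and each passes its weight to matches with similar covariates and exactly the same current weight. Suppose that the outcome and the matching variables are bounded, and that positivity holds over the whole follow-up. Suppose also that at visit $k$ the exit probability and the outcome regression have Hölder exponents $\alpha_k$ and $\beta_k$ in $d_k\le D$ matching variables, and put $s=\min_k(\alpha_k+\beta_k)/d_k$. We prove that rematching with local polynomial corrections is $\sqrt n$-consistent when $s>1/2$. It then attains the nonparametric efficiency bound if the exponents are also bounded away from zero. The covariates need not have a density, no smoothness condition links different visits, and the error bounds are uniform in the number of visits. When $s<1/2$, no estimator is uniformly $\sqrt n$-consistent. The threshold known for one visit is therefore also the threshold for the longitudinal problem. We give applications to the survivor average causal effect and to conditional separable effects.

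## 1. Introduction

Randomization makes treatment groups comparable on the day a trial starts. Death, loss to follow-up and non-adherence then erode this comparability. Zehavi and Nevo (2021) proposed to repair the imbalance caused by death by matching the survivors. They gave conditions under which this targets the survivor average causal effect (SACE) or the conditional separable effects (CSEs) of Stensrud et al. (2023).

Their discussion raises two issues. Their methods concern a point treatment with complete follow-up, and matching is poorly developed beyond that setting. Moreover, the usual matching estimators are inefficient and can be asymptotically biased (Abadie and Imbens, 2006).

For a point treatment, the second issue has since received much attention (Lin et al., 2023; Holzmann and Meister, 2024; Jin, 2026). The first is less well understood. Risk-set matching (Li et al., 2001; Thomas et al., 2020) compares starting treatment now with not starting it yet. The effect of a sustained regime is instead given by the g-formula (Robins, 1986). The procedures closest to ours are redistribution to the right (Efron, 1967; Malani, 1995), sequential matching (Lechner, 2004), and nearest-neighbour resampling of trajectories, which Giegrich et al. (2023) proved consistent.

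Behind both issues lies a question about all estimators: how much smoothness is needed to estimate the g-formula efficiently? Let the exit probability and the outcome regression have Hölder exponents $\alpha$ and $\beta$ in $d$ variables. With one visit, the threshold is $\alpha+\beta=d/2$ (Robins et al., 2008, 2009). Above it, Liu et al. (2017) attain efficiency with influence functions of growing order, when the covariate density is bounded above and below.

With several visits, sequentially doubly robust estimators need the product of two estimation errors to be $o(n^{-1/2})$ at each visit (Luedtke et al., 2017; Rotnitzky et al., 2017; Díaz et al., 2023). At the minimax regression rates, this means $\alpha\beta>d^2/4$. For $\alpha=\beta$ that is twice the smoothness needed for one visit. Robins et al. (2008) also treat monotone missing data by higher-order influence functions, using estimated covariate densities. We know of no earlier estimator shown to be efficient whenever each visit, taken alone, is above the one-visit threshold.

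The difficulty is that the error made at one visit is multiplied by the weights accumulated at earlier visits. These weights are noisy and may depend roughly on the history, which spoils the cancellation available with one visit. We remove the difficulty by matching exactly on the weight.

The paper makes four contributions, for bounded data under the positivity and Hölder conditions of Section 2. First, we construct an estimator that is efficient whenever every visit is above the threshold and the exponents are positive. Its error bound does not depend on the number of visits (Theorem 1). Second, for a fixed number of visits and exponents in $(0,1]$, we find the limit law of a simple 1:1 version above the threshold. Third, we show that the threshold cannot be lowered. Fourth, we estimate the SACE and CSEs without a parametric model when follow-up is complete. We also estimate the SACE under time-varying loss to follow-up, when the baseline covariates take finitely many values or the survivors' regression is linear.

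Section 2 gives the notation and assumptions, and Section 3 gives the method and the main theorem. Section 4 contains the lower bounds, Section 5 treats truncation by death, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Preliminaries

We observe $n\ge3$ independent and identically distributed participants over visits $k=1,\dots,K$. Put $R_0=1$. A participant with $R_{k-1}=1$ has a recorded history $H_k$, which includes $H_{k-1}$. The participant then either stays ($R_k=1$) or exits for good ($R_k=\dots=R_K=0$). An outcome $Y\in[0,1]$ is observed when $R_K=1$.

An exit may be a loss to follow-up or a departure from the regime under study. Death is an exit if the target is the outcome had death been prevented. For the SACE, death is handled as in Section 5.

Define
$$q_k=\Pr(R_k=0\mid H_k,R_{k-1}=1),\qquad w_k=\prod_{l\le k}(1-q_l)^{-1},$$
$$V_{K+1}=Y,\qquad V_k=E(V_{k+1}\mid H_k,R_k=1).$$
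The target is the g-formula $\psi=E(V_1)$. Under consistency and sequential exchangeability, it is the mean outcome had nobody exited (Robins, 1986). When the law of the data is unrestricted, the efficient influence function of $\psi$ is
$$\varphi=V_1-\psi+\sum_{k=1}^K R_kw_k(V_{k+1}-V_k);\tag{1}$$
see Bang and Robins (2005). Throughout, a product is zero if one factor is zero, even when another is undefined.

At visit $k$ the analyst matches on two functions of $H_k$. One is a vector $Z_k\in[0,1]^{d_k}$, with $1\le d_k\le D$. The other is a label, such as vital status, that is matched exactly. The vector $Z_k$ may be the whole history, the current covariates, or a given score. Fix $B\ge2$ and an integer $p\ge0$, and let the label take at most $B$ values.

For $\alpha>0$, call a function of $H_k$ *$\alpha$-smooth* if, for each value of the label, it equals $g(Z_k)$ for some $g$ on $[0,1]^{d_k}$ with Hölder norm at most $B$. That is, the partial derivatives of $g$ of order at most $l=\lceil\alpha\rceil-1$ are bounded by $B$, and those of order $l$ are $(\alpha-l)$-Hölder with constant $B$. Every function of $H_k$ bounded by $B$ is called *$0$-smooth*, whether or not it is a function of $Z_k$.

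**Assumption 1.** *Positivity.* There are numbers $h_k\in(0,1]$ such that $\sum_kh_k\le B$ and $q_k\le\min(h_k,1-1/B)$.

**Assumption 2.** *Smoothness with index $s$.* For each $k$, the function $q_k/h_k$ is $\alpha_k$-smooth and $V_k$ is $\beta_k$-smooth, where $\alpha_k,\beta_k\in[0,p+1]$ and $\alpha_k+\beta_k\ge s\,d_k$.

For fixed $K$ one may take $h_k=1$. Taking $h_k$ of order $1/K$ covers arbitrarily frequent visits. Nothing else is assumed about the law of the covariates.

The method does not use $B$, $h_k$, $\alpha_k$, $\beta_k$ or $s$. The cap $p+1$ costs nothing if $p=\lfloor D/2\rfloor$, because a visit with an exponent equal to $p+1$ is already above the threshold.

## 3. Rematching methods

Each participant carries a weight, and a leaver's weight is passed to the other members of its matched set. We construct the sets to have three properties.

- **Property (a)** *Blindness.* Sets are formed without knowledge of who will leave.
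- **Property (b)** *Equal weights.* Members of a set have exactly the same current weight.
- **Property (c)** *Symmetric closeness.* Members of a set have close values of $Z_k$, and weight moves according to a symmetric matrix that nearly annihilates polynomials of degree $p$.

The procedure has a set-size parameter $m$. Start with $W_i=1$ for all $i$. At each visit $k=1,\dots,K$, list that visit's leavers in a uniformly random order. For each leaver in turn, carry out the following steps.

- **Step (i)** Take all participants not yet removed, including the current leaver and those further down the list. Divide them into strata with a common weight and a common label.
- **Step (ii)** In each stratum, repeat the following while the number $N$ of unassigned participants is at least $m$. Cut $[0,1]^{d_k}$ into cubes of side $\delta=1/\lfloor(N/m)^{1/d_k}\rfloor$. There are at most $N/m$ cubes, so one of them contains at least $m$ unassigned participants. From $m$ such candidates form a matched set $G$ and a matrix $L$, as described below. Unused candidates remain unassigned. The fewer than $m$ participants left at the end become singletons, with $L=1$ and $\delta=1$.
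- **Step (iii)** Suppose the current leaver $i$ lies in a set $G$ with weight $W$. Give each $j\in G$ the weight $W(1-L_{ij})$. Round these weights independently at random to adjacent multiples of $1/m$, preserving their means. Remove $i$, whose weight is now zero.

Choices in Step (ii) follow a fixed rule, such as first cube and smallest indices, that ignores who the leavers are. With $W_{k,i}$ the weight after visit $k$, the estimator is
$$\hat\psi=\frac1n\sum_{i=1}^nW_{K,i}Y_i .$$
The weights are non-negative and do not use the final outcome. (Hui and Chan (2026) use the name rematching for a different, point-treatment procedure.)

**Pair version.** Take $m=2$ and $p=0$. Let $G$ consist of both candidates, and let $L=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. When a participant leaves, the partner's weight doubles. No rounding occurs.

**Regression version.** Put
$$Q=\binom{D+p}{p},\qquad \varepsilon=\frac1{12+\log n},\qquad m=\Big\lceil\frac{4Q\log n}{\varepsilon}\Big\rceil .$$
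Rescale the cube to $[0,1]^{d_k}$. For a set of candidates, let the rows of $F$ list the monomials of degree at most $p$ in their rescaled coordinates. Put
$$P=F(F^TF+n^{-2}I)^{-1}F^T.$$
While some $P_{ii}$ exceeds $\varepsilon$, discard one such candidate and recompute $P$. The remaining candidates form $G$. Finally, let
$$L=(I-P)\,\mathrm{diag}(v)\,(I-P),$$
where $v$ solves the linear equations $L_{ii}=1$, $i\in G$. Lemma 1 shows that this is well defined.

The discarding step is a form of outlier removal (Dunagan and Vempala, 2004). The equations for $v$ are of the type used for variance estimation by Hartley et al. (1969) and Cattaneo et al. (2018). Polynomial corrections to matching appear in Holzmann and Meister (2024).

To see the role of the three properties, note that the random order lets us treat the exits as occurring one at a time, with hazards $\lambda_i$ as smooth as $q_k$. By Properties (a) and (b), a set $G$ contributes bias at rate $-W\lambda^TLV_k$, with $\lambda$ and $V_k$ restricted to $G$. By Property (c), the matrix $L$ removes the polynomial part of both vectors. The contribution is therefore of order $W|G|\delta^{\alpha_k+\beta_k}$, however the weight arose.

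Property (b) cannot simply be dropped. Let $X$ be a fair binary variable, and take $K=2$, $Y=X$, $q_1=X/2$ and $q_2=1/2$. Suppose each leaver passes its weight to a random stayer with the same $q_k$. After the first visit, participants with $X=1$ carry half of the weight but form a third of the stayers. At the second visit, half of the weight is reassigned at random. The estimate tends to $1/4+1/6=5/12$, whereas $\psi=1/2$.

### 3.1 Analysis of the rematched data

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For either version, there is a constant $C$, depending only on $B$, $D$ and $p$, such that*
$$E|\hat\psi-\psi|\le C\Big\{n^{-1/2}+\Big(\frac{\log^5n}{n}\Big)^{s}\Big\}.$$

*(b) Suppose also that $s>1/2$ and that $\alpha_k,\beta_k\ge\gamma>0$ for all $k$. For the regression version,*
$$E\Big|\sqrt n(\hat\psi-\psi)-\frac1{\sqrt n}\sum_{i=1}^n\varphi_i\Big|\le\frac{C}{\sqrt{\log n}},$$
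*where $C$ depends only on $B$, $D$, $p$, $s$ and $\gamma$. Hence $\sqrt n(\hat\psi-\psi)/\{\mathrm{var}(\varphi)\}^{1/2}\to N(0,1)$ in distribution along any sequence of such laws with $\mathrm{var}(\varphi)$ bounded away from zero. The number of visits may grow with $n$ at any rate.*

The proof is in Section A.2. For Lipschitz functions, part (b) allows three continuous matching variables, whereas the condition $\alpha\beta>d^2/4$ allows one.

Part (a) is also a form of sequential double robustness. At each visit, it is enough that *either* $q_k/h_k$ *or* $V_k$ is a Lipschitz function of a given scalar score. The other may depend arbitrarily on a history of any dimension, and which of the two is Lipschitz may change between visits. In that case, pairing on the current score and the current weight is $\sqrt n$-consistent.

The next result gives the exact cost of using pairs. Put $\sigma_k^2=\mathrm{var}(V_{k+1}\mid H_k,R_k=1)$, so that $\mathrm{var}(\varphi)=\mathrm{var}(V_1)+\sum_kE(R_kw_k^2\sigma_k^2)$.

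**Proposition 1.** *Fix $K$ and a law satisfying Assumptions 1 and 2, with $s>1/2$ and all $\alpha_k,\beta_k\in(0,1]$. For the pair version,*
$$\sqrt n(\hat\psi-\psi)\to N\Big(0,\ \mathrm{var}(V_1)+\sum_kE(R_kw_k^3\sigma_k^2)\Big)\quad\text{in distribution.}$$

Confidence intervals need no further modelling. Split the sample into a fixed number $r\ge2$ of equal batches and compute the estimate in each. Under Theorem 1(b) or Proposition 1, the $r$ estimates are independent and asymptotically normal with a common variance. If this variance is positive, their Student interval with $r-1$ degrees of freedom has asymptotically exact coverage (cf. Ibragimov and Müller, 2010). Under Theorem 1(b), their average is still efficient.

## 4. Sharpness of the smoothness condition

Fix $K$, the dimensions and the exponents. Take $h_k=1$, a constant label and $B\ge\max(K,3)$, and put $s=\min_k(\alpha_k+\beta_k)/d_k$. Let $\mathcal R_n=\inf\sup E|\tilde\psi-\psi|$, where the infimum is over all estimators and the supremum is over the laws satisfying Assumptions 1 and 2.

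**Proposition 2.** *There is $c>0$ such that the following hold for all large $n$.*

*(a) Let $Z_k$ be the whole history, with $d_1<\dots<d_K$. If $s<1/2$, then $\mathcal R_n\ge c\,n^{-2s/(1+2s)}$, so that $\sqrt n\,\mathcal R_n\to\infty$.*

*(b) Let $Z_k$ be the vector of covariates newly recorded at visit $k$. Then $\mathcal R_n\ge c\max\{n^{-1/2},(n\log^2n)^{-s}\}$.*

In both models the threshold is thus $s=1/2$. In the second, Theorem 1(a) is minimax optimal up to logarithms for every $s$.

Both bounds embed a one-visit problem. Part (a) uses the construction of Robins et al. (2009). Part (b) adds moment matching in the manner of Wu and Yang (2016), which Zeng et al. (2024) applied to treatment effects. The covariates in these constructions are discrete, as our model permits.

## 5. Rematching for the SACE and for CSEs

Let $A$ be a randomized binary treatment, $S$ the survival indicator, $X_0$ the baseline covariates and $X_1$ the post-treatment covariates. The SACE is $E\{Y(1)-Y(0)\mid S(0)=S(1)=1\}$. Zehavi and Nevo (2021, Proposition 1) assume stable unit treatment values and two cross-world conditions.

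- *Strong partial principal ignorability (SPPI).* For $a=0,1$, $Y(a)$ is independent of $S(1-a)$ given $S(a)=1$ and $X_0$.
- *Constant principal score ratio (CPSR).* The ratio of $\Pr\{S(0)=1,S(1)=0\mid X_0\}$ to $\Pr\{S(0)=S(1)=1\mid X_0\}$ is constant.

They show that the SACE then equals
$$\tau=E\{\mu_1(Z)-Y\mid A=0,S=1\},\qquad\mu_1(Z)=E(Y\mid A=1,S=1,Z),$$
with $Z=X_0$. Under the assumptions of their Proposition 5, the same expression with $Z=(X_0,X_1)$ is the CSE with the survival component of treatment set to zero.

With complete follow-up, apply the regression version to the survivors, with one visit at which $A=0$ counts as an exit. Put
$$\hat\tau=\frac{\sum_iS_i(W_{1,i}-1)Y_i}{\sum_iS_i(1-A_i)} .$$

**Proposition 3.** *Suppose $\Pr(A=0,S=1)>0$. Suppose that, among survivors, $q=\Pr(A=0\mid S=1,Z)$ and $\mu_1$ satisfy the conditions of Theorem 1(b). Then $\hat\tau$ is asymptotically linear with influence function*
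$$\frac{S}{\Pr(A=0,S=1)}\Big\{(1-A)(\mu_1-Y-\tau)+\frac{Aq}{1-q}(Y-\mu_1)\Big\}.$$

This is the efficient influence function of $\tau$ when the law of the survivors' data is unrestricted (Hahn, 1998).

Now let participants drop out or abandon treatment according to time-varying covariates. Let $S(a)$ and $Y(a)$ refer to sustained treatment $a$ with complete follow-up. For each $a$, run the regression version on the whole sample. Assignment to the other arm is an exit at the first visit, and loss or non-adherence are later exits. Death is not an exit: the dead stay, with $S=SY=0$, and vital status is the label.

Suppose that $E\{Y(1)\mid S(1)=1,X_0\}$ is linear in a known vector $b=b(X_0)$ with entries in $[0,1]$. This is no restriction when $X_0$ takes finitely many values and $b$ lists their indicators.

**Proposition 4.** *Assume this linearity, consistency, sequential exchangeability, SPPI and CPSR. Let $E\{S(0)\}>0$ and let $E\{S(1)bb^T\}$ be invertible. Then*
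$$\mathrm{SACE}=\frac{E\{S(0)b\}^T\,[E\{S(1)bb^T\}]^{-1}E\{S(1)Y(1)b\}-E\{S(0)Y(0)\}}{E\{S(0)\}} .\tag{2}$$
*Suppose the conditions of Theorem 1(b) hold for each scalar mean in (2). Replacing these means by their rematching estimates gives an asymptotically linear estimator. Its influence function is the nonparametric efficient influence function of the right side of (2).*

## 6. Discussion

Above the threshold, the longitudinal problem needs no more smoothness than its visits need separately. Exact matching on a rounded weight isolates each visit from the earlier ones, at a logarithmic cost in the distance between matches.

The results have limits. The constants in $m$ and $\varepsilon$ were chosen for the proofs, and we have not studied finite-sample performance. We do not settle the boundary case $s=1/2$, or the exact rate below it when the whole history is matched. When an exponent is zero we obtain a rate but no limit law. Scores estimated from the same sample are not covered.

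Efficiency refers to the unrestricted model, and a smaller variance may be attainable if the covariates are known to be Markov. Proposition 4 needs a regression model when $X_0$ is continuous. Finally, rematching leaves the identifying assumptions unchanged, so sensitivity analysis remains as necessary as before.

## Appendix A. Proofs

Section A.1 gives four lemmas, and Sections A.2–A.5 prove the results in order. The constant $C$ may change from line to line. In Sections A.1 and A.2 it never depends on $n$, $K$ or the law. Norms are Euclidean norms or the corresponding operator norms.

### A.1 Auxiliary lemmas

**Lemma 1.** *In both versions, a set formed from candidates in Step (ii) is non-empty. Its matrix is symmetric and satisfies*
$$L_{ii}=1,\qquad 0\preceq L\preceq2I,\qquad\|LF\|\le1/n,$$
*where $F$ is a column of ones in the pair version. In the regression version, also $\sum_{j\ne i}L_{ij}^2\le4\varepsilon$.*

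*Proof.* The pair version is immediate. For the regression version, put $\Gamma=F^TF+n^{-2}I$, a matrix of order $Q'\le Q$. The entries of $F$ lie in $[0,1]$, and $m\le n$ whenever a set is formed. Bounding the determinant through the trace gives
$$n^{-2Q'}\le\det\Gamma\le(m+1)^{Q'}\le n^{2Q'}.$$
Discarding candidate $i$ multiplies $\det\Gamma$ by $1-P_{ii}<e^{-\varepsilon}$. So fewer than $4Q\varepsilon^{-1}\log n\le m$ candidates are discarded.

For the final set, $0\preceq P\preceq I$ and $P_{ii}\le\varepsilon$. Hence $\sum_jP_{ij}^2\le P_{ii}\le\varepsilon$. The equations for $v$ are $\sum_j(I-P)_{ij}^2v_j=1$. Their coefficient matrix differs from $I$ by a matrix whose absolute row sums are at most $3\varepsilon\le1/4$. They therefore have a unique solution, and $|v_j-1|\le4\varepsilon\le1/3$.

It follows that $0\preceq L\preceq(1+4\varepsilon)I$. Hence $\sum_jL_{ij}^2=(L^2)_{ii}\le(1+4\varepsilon)L_{ii}=1+4\varepsilon$. Finally, $(I-P)F=n^{-2}F\Gamma^{-1}$. Its singular values have the form $n^{-2}x/(x^2+n^{-2})\le1/(2n)$, so $\|LF\|\le1/n$. ∎

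For every set, including the singletons, we thus have
$$|L_{ij}|\le1,\qquad\sum_jL_{ij}^2\le2,\qquad-\sum_jL_{ij}\le1/n.\tag{A1}$$
The last inequality uses the constant column of $F$. The first shows that the weights stay non-negative.

Let $\mathcal F_k$ be generated by everything observed or drawn before the exits at visit $k$, including the histories $H_{k,i}$. Generate the random order at visit $k$ by giving the leavers independent uniform times in $[0,1]$. Let $\mathcal F_k^+$ add to $\mathcal F_k$ these exits and times, and the rounding at visit $k$. Given $\mathcal F_k^+$, the stayers' next records are independent, each with its conditional law given $H_{k,i}$ and $R_{k,i}=1$.

Within a visit we drop the index $k$. At time $u\in[0,1]$, call a participant *present* if it has not yet been removed. We write $W_i$ for the weights at that time. The sets $G$, with their weights $W_G$, matrices $L$ and sides $\delta_G$, are those that Steps (i) and (ii) produce from the present participants. Put $\delta_i=\delta_G$ for $i\in G$.

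**Lemma 2.** *Given $\mathcal F_k$, the present set and the weights form a Markov jump process in $u$. A present participant $i$ exits at rate*
$$\lambda_i(u)=\frac{q_i}{1-uq_i}\le Bh.$$
*If $i\in G$ exits, each $W_j$ with $j\in G$ changes by $-W_GL_{ij}+\xi_j$. The $\xi_j$ are independent and centred, with $|\xi_j|\le1/m$ and $\xi_i=0$.*

*Proof.* Give the stayers the time $\infty$. Given $\mathcal F_k$, the times are independent, and that of $i$ exceeds $u\in[0,1]$ with probability $1-uq_i$. This gives the rate. By Property (a), the sets are functions of the current state. The jumps are those of Step (iii). ∎

For fixed $n$ there are at most $n$ jumps and all weights are bounded. A function of the state and of $u$ is therefore a martingale plus the integral of its *drift*. The drift is the derivative in $u$ plus the sum over $i$ of $\lambda_i$ times the expected jump when $i$ exits.

**Lemma 3.** *For each set $G$, with $\lambda$ and $V$ restricted to $G$ and $\delta=\delta_G$,*
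$$|\lambda^TLV|\le Ch|G|(\delta^{\alpha+\beta}+\delta^d),$$
$$\|L\lambda\|^2\le Ch^2|G|(\delta^{2\alpha}+\delta^d),\qquad\|LV\|^2\le C|G|(\delta^{2\beta}+\delta^d).$$

*Proof.* For the singletons, $\delta=1$ and the bounds are immediate. For other sets, $\delta^d\ge m/N\ge1/n$.

Let $\chi$ be a fixed smooth function with compact support that equals $1/(1-y)$ on $[0,1-1/B]$. If $\alpha>0$ and $q=hg(Z)$, then $\lambda/h=g(Z)\chi\{uhg(Z)\}$. As a function of $Z$, this has $\alpha$-Hölder norm at most $C$.

Taylor's theorem at a corner of the cube, with $\alpha,\beta\le p+1$, now gives
$$\lambda/h=Fa_1+r_1,\qquad V=Fa_2+r_2.$$
Here $\|a_1\|,\|a_2\|\le C$, and the entries of $r_1$ and $r_2$ are bounded by $C\delta^\alpha$ and $C\delta^\beta$ respectively. If an exponent is zero, take the corresponding coefficient vector to be zero. We have
$$h^{-1}\lambda^TLV=r_1^TLr_2+r_1^TLFa_2+(LFa_1)^TV .$$
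All three bounds follow from $\|L\|\le2$ and $\|LF\|\le1/n\le\delta^d$. ∎

The next lemma shows that exact matching on the weight costs little. Put $\rho=m^2(\log n)/n$, so that $\rho\le C(\log^5n)/n$.

**Lemma 4.** *At every visit and every time $u$,*
$$E\sum_{i=1}^n(1+W_i)^{14}\le Cn,\qquad E\sum_{i\ \mathrm{present}}(1+W_i)^2\delta_i^{\theta d}\le Cn\rho^\theta\quad(0\le\theta\le3/4).$$

*Proof.* Suppose $i\in G$ exits, and let $\Delta_j$ be the change in $W_j$. By (A1) and Lemma 2,
$$E\sum_{j\in G}\Delta_j\le W_G/n,\qquad E\sum_{j\in G}\Delta_j^2\le2W_G^2+1/m,$$
where the expectations are over the rounding. The new weights lie in $[0,2W_G+1]$. By a second-order Taylor expansion, the expected jump of $\sum_j(1+W_j)^{14}$ is at most $C(1+W_i)^{14}$. The drift of this sum is thus at most $Ch_k$ times the sum itself. Gronwall's inequality and $\sum_kh_k\le B$ give the first bound.

A set formed while $N$ members of its stratum are unassigned has $\delta^d\le2^dm/N$. Also $|G|/N\le\sum_{N-|G|<l\le N}1/l$. The sum of $\delta_i^d$ over a stratum, including its singletons, is therefore at most $Cm\log n$. Each weight $l/m$ is shared by at most $B$ strata. Consequently,
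$$\sum_{i\ \mathrm{present}}\frac{\delta_i^d}{(1+W_i)^2}\le Cm\log n\sum_{l\ge0}(1+l/m)^{-2}\le Cn\rho .$$
By Hölder's inequality,
$$\sum_{i\ \mathrm{present}}(1+W_i)^2\delta_i^{\theta d}\le(Cn\rho)^\theta\Big\{\sum_i(1+W_i)^{(2+2\theta)/(1-\theta)}\Big\}^{1-\theta}.$$
The inner exponent is at most 14. Jensen's inequality and the first bound complete the proof. ∎

### A.2 Proof of Theorem 1

Like Abadie and Imbens (2012), we use a martingale representation. Here the martingale also runs through the matching itself. Put $W_{0,i}=1$ and
$$e_{k,i}=W_{k,i}-R_{k,i}w_{k,i},\qquad T_k=\sum_i(W_{k,i}-W_{k-1,i})V_{k,i}.$$
Summation by parts gives
$$n\hat\psi=\sum_iV_{1,i}+\sum_{k,i}W_{k,i}(V_{k+1,i}-V_{k,i})+\sum_kT_k.\tag{A2}$$
By (1), therefore,
$$n(\hat\psi-\psi)-\sum_i\varphi_i=\mathcal E+\sum_kT_k,\qquad\mathcal E=\sum_{k,i}e_{k,i}(V_{k+1,i}-V_{k,i}).\tag{A3}$$

Let $s'=\min(s,3/4)$. For part (a), put $\theta=0$ and $\kappa=1$. For part (b), put $\theta=\min(2\gamma/D,3/4)$ and $\kappa=1/\log n$. Since $\delta\le1$, Lemmas 3 and 4 give, at all times,
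$$E\sum_GW_G^2\big(\|LV\|^2+h^{-2}\|L\lambda\|^2\big)\le Cn\rho^\theta\le Cn\kappa.\tag{A4}$$
Lemma 1, (A1) and Lemma 4 give
$$E\sum_GW_G^2\sum_{i\ne j}L_{ij}^2+\frac nm\le Cn\kappa.\tag{A5}$$

**The transfer terms.** When $i\in G$ exits, $\sum_jW_jV_j$ jumps by $-W_G(LV)_i+\sum_{j\in G}\xi_jV_j$. Hence $T_k=M_k+\Lambda_k$, where $E(M_k\mid\mathcal F_k)=0$ and
$$\Lambda_k=-\int_0^1\sum_GW_G\,\lambda^TLV\,du .$$
By Lemmas 3 and 4, $E|\Lambda_k|\le Ch_kn\rho^{s'}$. By the formula for the variance of a compensated jump process, together with (A4) and (A5),
$$EM_k^2\le E\int_0^1\sum_G\sum_{i\in G}\lambda_i\{W_G^2(LV)_i^2+1/m\}\,du\le Ch_kn\kappa .$$
The $M_k$ are orthogonal and $\sum_kh_k\le B$. Thus
$$E\Big|\sum_kT_k\Big|\le Cn\rho^{s'}+C\sqrt{n\kappa}.\tag{A6}$$

**The weight errors.** During visit $k$, put $w_j(u)=w_{k-1,j}/(1-uq_j)$, so that $w_j'=\lambda_jw_j$. Let $e_j=W_j-w_j(u)$ while $j$ is present, and $e_j=0$ afterwards. This process runs from $e_{k-1,j}$ to $e_{k,j}$.

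For present $j\in G$, the drift of $e_j^2$ has three parts:

- $-2e_j\lambda_jw_j$, from the growth of $w_j$;
- $-\lambda_je_j^2$, from the exit of $j$;
- at most $\sum_{i\in G\setminus\{j\}}\lambda_i(-2e_jW_GL_{ij}+W_G^2L_{ij}^2+m^{-2})$, from the other exits.

Symmetry and $L_{jj}=1$ give $\sum_{i\ne j}\lambda_iL_{ij}=(L\lambda)_j-\lambda_j$. Since $W_G-w_j=e_j$, the drift is at most
$$\lambda_je_j^2-2e_jW_G(L\lambda)_j+\sum_{i\in G\setminus\{j\}}\lambda_i(W_G^2L_{ij}^2+m^{-2}).$$
This is in turn at most the non-negative quantity
$$\Xi_j=Ch\Big\{e_j^2+h^{-2}W_G^2(L\lambda)_j^2+W_G^2\sum_{i\in G\setminus\{j\}}L_{ij}^2+\frac1m\Big\}.$$
By (A4) and (A5), $E\sum_j\Xi_j\le Ch(E\sum_je_j^2+n\kappa)$. Since $e_{0,j}=0$, Gronwall's inequality across all visits gives $E\sum_je_j^2\le Cn\kappa$ at all times. Hence, at visit $k$,
$$E\int_0^1\sum_j\Xi_j\,du\le Ch_kn\kappa.\tag{A7}$$

**Summing over visits.** We must bound $\mathcal E$ without losing a factor $K$. Put $U_{K+1}=0$ and $U_k=\sigma_k^2+E(U_{k+1}\mid H_k,R_k=1)$. By backward induction, $U_k+V_k^2$ is the function defined like $V_k$ from the outcome $Y^2$. So $0\le U_k\le1$.

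Each $e_{k,i}$ is $\mathcal F_k^+$-measurable and vanishes when $R_{k,i}=0$. The terms of $\mathcal E$ are therefore orthogonal, and
$$E\mathcal E^2=\sum_{k,i}E(e_{k,i}^2\sigma_{k,i}^2)=\sum_{k,i}E\{e_{k,i}^2(U_{k,i}-U_{k+1,i})\}=\sum_{k,i}E\{(e_{k,i}^2-e_{k-1,i}^2)U_{k,i}\}.$$
Now $U_{k,i}$ is $\mathcal F_k$-measurable and lies in $[0,1]$. So the contribution of visit $k$ to the last sum is at most the left side of (A7). Thus $E\mathcal E^2\le Cn\kappa$.

**Conclusion.** Combining this with (A3) and (A6) gives
$$E\Big|\hat\psi-\psi-\frac1n\sum_i\varphi_i\Big|\le C\rho^{s'}+C\sqrt{\kappa/n}.\tag{A8}$$
Assumption 1 gives $w_K\le e^{B^2}$. Summation by parts in (1) gives
$$\varphi=R_Kw_KY-\psi-\sum_k(R_kw_k-R_{k-1}w_{k-1})V_k.$$
The sequence $R_kw_k$ increases and then possibly drops to zero, so $|\varphi|\le1+3e^{B^2}$.

Part (a) now follows from (A8), because $\rho^{3/4}\le Cn^{-1/2}$. In part (b), $s'>1/2$, so $\sqrt n\rho^{s'}\le C/\sqrt{\log n}$. The normal limit follows from Lindeberg's theorem, since $\varphi$ is centred and uniformly bounded. ∎

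### A.3 Proof of Proposition 1

The exponents are positive, so the first inequality in (A4) holds with some $\theta>0$. There is no rounding, so the argument for (A6) gives $E|\sum_kT_k|=o(\sqrt n)$.

The other terms of (A2), after subtracting $n\psi$ and dividing by $\sqrt n$, form a martingale difference array when ordered by $k$ and then by $i$. By Lemma 4, the sum of their fourth moments is $O(1/n)$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it remains to show that the sum of their conditional variances converges in probability to the stated constant. It suffices to prove that, for bounded $g$,
$$\frac1n\sum_iW_{k,i}^2g(H_{k,i})\to E\{R_kw_k^3g(H_k)\}\quad\text{in probability.}\tag{A9}$$

Suppose inductively that $n^{-1}\sum_iW_{k-1,i}^2g(H_{k,i})\to E\{R_{k-1}w_{k-1}^3g(H_k)\}$ for all bounded $g$. For $k=1$ this is the law of large numbers. During visit $k$, consider
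$$\Phi(u)=\frac1n\sum_iW_i^2(1-uq_i)^2g(H_{k,i}).$$
If $i$ has partner $i'$, the drift of its term is that term times $3\lambda_{i'}-\lambda_i-2\lambda_i=-3(L\lambda)_i$. For a singleton the factor is $-3\lambda_i$, which again equals $-3(L\lambda)_i$.

By the Cauchy–Schwarz inequality, (A4) and Lemma 4, the integrated drift of $\Phi$ tends to zero in mean. Its martingale part has variance $O(1/n)$, by Lemma 4. Thus $\Phi(1)-\Phi(0)\to0$ in probability. Replacing $g$ by $g/(1-q_k)^2$, the left side of (A9) converges to
$$E\{R_{k-1}w_{k-1}^3g/(1-q_k)^2\}=E(R_kw_k^3g).$$

Finally, for bounded $g(H_{k+1})$, replace each term of $n^{-1}\sum_iW_{k,i}^2g(H_{k+1,i})$ by its conditional mean given $\mathcal F_k^+$. The error has variance $O(1/n)$. So (A9) yields the induction hypothesis at $k+1$. ∎

### A.4 Proof of Proposition 2

Choose a visit $k$ attaining $s$, and drop its index. Place $J$ *cells* in $[0,1]^d$. Each cell consists of two points, indexed by $\iota=\pm1$, that differ only in the last coordinate. Using a grid, all $2J$ points can be separated by a constant multiple of $J^{-1/d}$. Put $\eta_1=c_1J^{-\alpha/d}$ and $\eta_2=c_1J^{-\beta/d}$, with $0<c_1\le1/4$.

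Cell $j$ has a mass $\nu_j>0$ and two signs $\omega_j$ and $\zeta_j$. A participant falls in it with probability proportional to $\nu_j$. Given cell $j$,
$$\Pr(\iota,\text{exit})=\frac{1+\eta_1\iota\omega_j}4,\qquad\Pr(\iota,\text{stay},Y=y)=\frac{1+(2y-1)\eta_2\iota\omega_j\zeta_j}8\quad(y=0,1).$$
At the $2J$ points, $q=1/2+O(\eta_1)\le2/3$ and $V=1/2+O(\eta_2)$. For small $c_1$, interpolation by disjoint smooth bumps gives the required Hölder norms. A direct calculation shows that the mean of $V$ in cell $j$ is $1/2+\eta_1\eta_2\zeta_j/4$. Hence
$$\psi=\frac12+\frac{c_1^2J^{-s}}4\cdot\frac{\sum_j\nu_j\zeta_j}{\sum_j\nu_j}.\tag{A10}$$

Nobody exits at other visits. Covariates first recorded after visit $k$ are copies of $Y$, so each later regression is a coordinate function. In part (b), earlier covariates are zero. In part (a), they are leading coordinates of the cell, and all $\zeta_j$ will be equal. In both cases the earlier regressions are constant, so Assumptions 1 and 2 hold.

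Draw the $\omega_j$ as independent fair signs. Consider a cell with $t$ participants, and its likelihood relative to the case $\eta_1=\eta_2=0$. The factors of the leavers multiply to $x_0+\omega x_1$, and those of the stayers to $y_0+\omega\zeta y_1$. The four coefficients do not depend on $\omega$ or $\zeta$, and $|x_1|\le2^t\eta_1$, $|y_1|\le2^t\eta_2$. Averaging over $\omega$ gives the likelihood
$$x_0y_0+\zeta x_1y_1\ge(3/4)^t.$$
If $t\le1$, then $x_1y_1=0$ and the data do not depend on $\zeta$.

**Part (a).** Take all $\nu_j=1$, and compare $\zeta_j\equiv1$ with $\zeta_j\equiv-1$. Let $J=\lceil n^{2/(1+2s)}\rceil\ge n$. Cell memberships have the same law under both hypotheses, and given them the cells are independent.

A cell with $t$ participants contributes at most $C^t\eta_1^2\eta_2^2\,1\{t\ge2\}$ to the squared Hellinger distance. It has $t$ participants with probability at most $(n/J)^t/t!$. The total squared distance is therefore at most
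$$CJ(n/J)^2\eta_1^2\eta_2^2=Cc_1^4n^2J^{-1-2s}\le Cc_1^4 .$$
For small $c_1$, Le Cam's two-point bound and (A10) give $\mathcal R_n\ge cJ^{-s}$.

**Part (b).** The bound $cn^{-1/2}$ already holds for a Bernoulli mean with no exits.

For the other bound, let $\ell=\lceil\log n\rceil\ge2$. By the extremal property of Chebyshev polynomials, a polynomial $f$ of degree at most $\ell$ satisfies
$$|f(0)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\sup_{[\ell^{-2},1]}|f|\le9\sup_{[\ell^{-2},1]}|f|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[\ell^{-2},1]$ with total variation $\|\mu\|\le9$ such that $\int d\mu=1$ and $\int\nu^l\,d\mu=0$ for $1\le l\le\ell$.

Draw the $\nu_j$ independently from the probability law proportional to $\nu^{-1}|\mu|(d\nu)$, and let $\bar\nu\ge\ell^{-2}$ be its mean. Under the two hypotheses, let $\zeta_j=\pm(d\mu/d|\mu|)(\nu_j)$. Then
$$E(\zeta\nu)=\pm\bar\nu/\|\mu\|,\qquad E(\zeta\nu^l)=0\quad(2\le l\le\ell+1).$$

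Take $J=\lceil2n/\bar\nu\rceil\le Cn\log^2n$, and give the cells independent Poisson$(\nu_j)$ numbers of participants. The data of different cells are independent. For one cell, the total variation distance between the hypotheses is at most
$$\sum_{t\ge2}\Big|E\Big(\zeta e^{-\nu}\frac{\nu^t}{t!}\Big)\Big|\le\sum_{l\ge\ell+2}\frac{2^l}{l!}=o(1/J),$$
where the inequality follows by expanding $e^{-\nu}$. The two Poisson experiments are thus asymptotically indistinguishable.

The sums $\sum_j\nu_j$ and $\sum_j\nu_j\zeta_j$ have variances at most $J\bar\nu$, and $J\bar\nu\ge2n$. So, with probability tending to one, there are at least $n$ participants, and the ratio in (A10) is at least $1/10$ under one hypothesis and at most $-1/10$ under the other.

Given the parameters and the total count, $n$ participants chosen at random form an independent sample from the model. If $\mathcal R_n$ were smaller than a small multiple of $J^{-s}$, comparing an estimate with $1/2$ would distinguish the hypotheses. Hence $\mathcal R_n\ge cJ^{-s}\ge c'(n\log^2n)^{-s}$ for large $n$. ∎

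### A.5 Proofs of Propositions 3 and 4

Given their number, the survivors are an independent sample from the law conditional on $S=1$. Theorem 1(b) gives
$$\sum_iS_iW_{1,i}Y_i=\sum_iS_i\Big\{\mu_1(Z_i)+\frac{A_i}{1-q_i}\big(Y_i-\mu_1(Z_i)\big)\Big\}+o_P(\sqrt n).$$
Subtract $\sum_iS_iY_i+\tau\sum_iS_i(1-A_i)$ and divide by $\sum_iS_i(1-A_i)$. Slutsky's lemma gives Proposition 3.

For Proposition 4, apply the identification result quoted in Section 5 to a trial without exits. It gives
$$\mathrm{SACE}=\frac{E\big[S(0)\,E\{Y(1)\mid S(1)=1,X_0\}\big]-E\{S(0)Y(0)\}}{E\{S(0)\}} .$$
By linearity, the inner regression equals $b^T[E\{S(1)bb^T\}]^{-1}E\{S(1)Y(1)b\}$. This proves (2).

By consistency and sequential exchangeability, each scalar mean in (2) is the g-formula of an outcome in $[0,1]$. By Theorem 1(b), each estimate is asymptotically linear with its efficient influence function. The right side of (2) is a smooth function of these finitely many means, so the delta method completes the proof. ∎
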